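# WHEN DOES ORDERING BY *t*-STATISTICS REPRODUCE AN ALL-SUBSETS SEARCH?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how often a search of the nested models obtained by ordering $M$ covariates by their $t$-statistics returns the same model as a search of all $2^M$ subsets. The criterion is $S_p$, or FPE with a fixed penalty. The covariates are i.i.d. and sub-Gaussian, the errors are normal, $M\to\infty$, $M/n\to0$, and $o(M)$ coefficients are nonzero, with no condition on their sizes. The two searches agree with probability tending to one if and only if $M=o(n^{1/3})$. Refitting and reordering moves the boundary to $n^{3/7},n^{7/15},\ldots$, and the same explicit limit law holds at every boundary. Beyond the boundary we find, to first order, the number of covariates on which the searches disagree and the resulting loss in the criterion.

*Key words and phrases:* Best subset, FPE criterion, Poisson process, random covariates, $S_p$ criterion, $t$-directed search.

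## 1. Introduction

Suppose that $n$ responses follow the model
$$y_i=x_{i1}\beta_1+\cdots+x_{iM}\beta_M+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$
where $M=M_n$. Put $\Omega=\{1,\ldots,M\}$ and $\Gamma=\{j:\beta_j\ne0\}$. Write $\mathrm{RSS}(\Theta)$ for the residual sum of squares of the submodel $\Theta\subseteq\Omega$, and let $\hat\sigma^2=\mathrm{RSS}(\Omega)/(n-M)$. Two standard selection criteria are
$$\mathrm{FPE}(\Theta)=\mathrm{RSS}(\Theta)+\lambda|\Theta|\hat\sigma^2,\qquad S_p(\Theta)=\frac{\mathrm{RSS}(\Theta)}{(n-|\Theta|)(n-|\Theta|-2)},\tag{2}$$
with $\lambda>0$ fixed. The choice $\lambda=2$ gives the $C_p$ form of AIC.

Both criteria are meant to be minimized over all subsets. A cheap substitute, due to Daniel and Wood (1980), sorts the covariates by their absolute $t$-statistics in the full model and examines only the resulting nested models. Zheng and Loh (1995, 1997) proved that this search is consistent for $\Gamma$ when the penalty grows at a suitable rate. In the larger simulations of their 1997 paper they also used it in place of the all-subsets search for $S_p$ and AIC.

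Consistency theory cannot justify this second use. With a fixed penalty, the all-subsets minimizer contains many nuisance covariates, and their membership is decided by near ties. It is therefore natural to ask when the $t$-ordering finds that minimizer and, when it does not, whether ordering again helps.

Earlier comparisons of fast and exhaustive searches are of two kinds. The first concerns recovery of $\Gamma$. The closest result is that of Pokarowski and Mielniczuk (2015). For penalties growing faster than $\log M$ and sufficiently strong signals, they show that the error probability of the $t$-ordered search is, on a logarithmic scale, asymptotically no larger than that of the exhaustive search. The recovery guarantees of Huang, Jiao, Liu and Lu (2018) and Zhu et al. (2020) for iterative searches also need a lower bound on the nonzero coefficients.

The second kind concerns the minimizer itself. Berk (1978) compared forward, backward and all-subsets selection. Huo and Ni (2007) noted that the minimization is NP-hard, and gave sufficient conditions, to be checked on the data, for a given subset to be optimal. We know of no earlier result that gives the probability of agreement for the $t$-ordered search, or the dimension at which agreement is lost.

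Section 2 gives both for independent covariates, first for one ordering and then for any fixed number of orderings. Section 3 measures the disagreement when the dimension is too large. The proofs are in the Appendix.

## 2. The Probability of Agreement

The following conditions are assumed throughout.

(A1) The $x_{ij}$ are i.i.d. with a fixed sub-Gaussian distribution of mean 0 and variance 1.

(A2) The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the covariates.

(B1) $M\to\infty$ and $M/n\to0$.

(B2) $|\Gamma|/M\to0$.

The set $\Gamma$ and the coefficients may depend on $n$, and the nonzero coefficients may be arbitrarily small or large.

Fix one of the criteria in (2), with the convention that $\lambda=2$ for $S_p$. Let $\hat\Gamma$ be its minimizer over all subsets. The design has full rank with probability tending to one. In that case $\hat\Gamma$ is a.s. unique, because two criterion values differ by a nonzero quadratic form in $y$.

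For any $\Theta$, define $T_j(\Theta)\ge0$ by
$$T_j(\Theta)^2=\hat\sigma^{-2}\{\mathrm{RSS}(\Theta\setminus\{j\})-\mathrm{RSS}(\Theta\cup\{j\})\}.\tag{3}$$
The $T_j(\Omega)$ are the absolute $t$-statistics of the full model.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put
$$\tau=\lambda^{1/2},\qquad\rho=2\phi(\tau),\qquad\omega=E\{Z^2\,1(|Z|\le\tau)\},\qquad\gamma=M/n,$$
and
$$\Psi(t)=\frac t2\int_{-\infty}^{\infty}\exp\{-tE|Z+x|\}\,dx,\qquad 0<t<\infty.\tag{4}$$
This function is continuous, takes values in $(0,1)$, and has limits $\Psi(0)=1$ and $\Psi(\infty)=0$.

### 2.1. A single ordering

Sort the covariates by decreasing $T_j(\Omega)$. Let $\hat\Gamma_1$ minimize the criterion over the $M+1$ initial segments of this ordering.

**Theorem 1.** *Under* (A1), (A2), (B1) *and* (B2),
$$P(\hat\Gamma_1=\hat\Gamma)-\Psi\{\rho(\omega M^3/n)^{1/2}\}\to0.$$
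*In particular, $P(\hat\Gamma_1=\hat\Gamma)\to1$ if and only if $M^3/n\to0$, and $P(\hat\Gamma_1=\hat\Gamma)\to0$ if and only if $M^3/n\to\infty$.*

**Remark.**

1. The rate has a simple explanation. The covariates that $\hat\Gamma$ omits are present in the full model, and they disturb each $t$-statistic by about $(M/n)^{1/2}$. Near the cutoff $\tau$, the statistics are spaced about $1/M$ apart.
2. For $S_p$ and AIC the argument of $\Psi$ is about $0.192(M^3/n)^{1/2}$. At the sizes used by Zheng and Loh (1997), namely $n=300$ and $M=5,30,60$, the formula gives about $0.99$, $0.49$ and $0.05$. These values only illustrate the limit formula. The covariates in their experiment were correlated, a case not covered here.

### 2.2. Repeated ordering

The first remark suggests discarding the unpromising covariates and computing the statistics again. Start from $\Theta_0=\Omega$ and, for $r=1,2,\ldots$, proceed as follows.

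*Step 1.* Sort all $M$ covariates by decreasing $T_j(\Theta_{r-1})$. Let $\hat\Gamma_r$ minimize the criterion over the initial segments.

*Step 2.* Take as the next reference model
$$\Theta_r=\{j:T_j(\Theta_{r-1})>\tau\}.\tag{5}$$

Each pass costs $O(nM^2)$ operations. The set $\Theta_1$ is the knock-one-out selector of Nishii, Bai and Krishnaiah (1988). The update (5) is a close relative of hard thresholding pursuit (Foucart (2011)) and of the iteration of Huang et al. (2018).

Let $\kappa=\lambda\rho(2/\pi)^{1/2}$, and define
$$s_1=(\omega\gamma)^{1/2},\qquad s_{r+1}=(\kappa\gamma s_r)^{1/2},\qquad\vartheta_r=\rho Ms_r.\tag{6}$$
Explicitly,
$$\vartheta_r=\rho\kappa\,\frac{M^2}{n}\Big(\frac{\omega n}{\kappa^2M}\Big)^{2^{-r}}.$$

**Theorem 2.** *Under the conditions of Theorem* 1, *for every fixed $r\ge1$,*
$$P(\hat\Gamma_r=\hat\Gamma)-\Psi(\vartheta_r)\to0.$$
*Thus, with $\alpha_r=(2^r-1)/(2^{r+1}-1)$, the probability tends to one if and only if $M/n^{\alpha_r}\to0$, and to zero if and only if $M/n^{\alpha_r}\to\infty$.*

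**Remark.**

1. The exponents $1/3,3/7,7/15,\ldots$ increase to $1/2$. If $M\asymp n^\alpha$ with $0<\alpha<1$, then $r$ passes suffice exactly when $2^r(1-2\alpha)>1-\alpha$. No fixed number of passes suffices when $\alpha\ge1/2$.
2. The search in Step 1 does better than the fixed cutoff in Step 2. If $\vartheta_r\to t\in(0,\infty)$, the proof shows that $P(\Theta_r=\hat\Gamma)\to\exp\{-(2/\pi)^{1/2}t\}$. For small $t$, the limiting failure probability of $\Theta_r$ is therefore of order $t$, whereas $1-\Psi(t)\sim t^2/2$.

## 3. The Size of the Disagreement

Define the excess of a model over the all-subsets minimum by
$$\Delta(\Theta)=\mathrm{FPE}(\Theta)-\mathrm{FPE}(\hat\Gamma)\quad\text{or}\quad\Delta(\Theta)=n^2\{S_p(\Theta)-S_p(\hat\Gamma)\},\tag{7}$$
according to the criterion in use. We write $\ominus$ for the symmetric difference of sets.

**Theorem 3.** *Assume the conditions of Theorem* 1. *If $r$ is fixed and $\vartheta_r\to\infty$, then*
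$$\frac{|\hat\Gamma_r\ominus\hat\Gamma|}{\vartheta_r}\to_P\Big(\frac2\pi\Big)^{1/2},\qquad\frac{\Delta(\hat\Gamma_r)}{\sigma^2\tau\vartheta_rs_r}\to_P1.$$

For a single ordering with $S_p$ or AIC, the searches thus disagree on about $0.153(M^3/n)^{1/2}$ covariates, and the excess is about $0.18\sigma^2M^2/n$. If $n^{1/3}\ll M\ll n^{1/2}$, the $t$-ordered search misplaces an unbounded number of covariates although its excess tends to zero. If $M\gg n^{1/2}$, the excess also diverges. A second ordering postpones this divergence to $M\gg n^{3/5}$.

## Appendix

We first replace the data by a model in which the statistics at $\hat\Gamma$ are independent of the design. This is in the spirit of the planting method of Achlioptas and Coja-Oghlan (2008). We then follow the passes by deleting blocks of columns. For leave-out arguments in regression see El Karoui et al. (2013), and for scalar recursions analogous to (6) see Bayati and Montanari (2011). No result of these three papers is used.

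### Notation and preliminary bounds

Take $\sigma=1$, fix $r$, and let $n$ be large. The letters $c,C$ denote positive constants that may change from line to line. Let $X$ be the design matrix, with rows $\mathbf x_i'$ and columns $X_j$. Let $\Pi_\Theta$ be the projection on the coordinates in $\Theta$. Put
$$B=n^{-1}X'X-I,\qquad m=n^{-1/2}X'y,\qquad z=n^{-1/2}X'\epsilon,\qquad\mu=n^{1/2}\beta,$$
$$\eta=\gamma+(n^{-1}\log n)^{1/2},\qquad\zeta(k)=\{n^{-1}k\log(eM/k)\}^{1/2}+\eta.$$
On $[1,M]$, $\zeta(k)$ increases and $\zeta(k)/k$ decreases.

For a fixed set $D$ of size $k$, we have $\|B_{DD}\|\le C\max(\delta,\delta^2)$ with probability at least $1-2e^{-t^2}$, where $\delta=(k^{1/2}+t)/n^{1/2}$ (Vershynin (2018), Theorem 4.6.1). Take $t^2=2k\log(eM/k)$ and use a union bound. For each integer $1\le a\le M$ we obtain, with probability at least $1-4e^{-a}$,
$$\|B_{DD}\|\le C\zeta(\max\{|D|,a\})\quad\text{for all }D\subseteq\Omega.\tag{8}$$

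Let $\mathcal G$ be the event on which
$$\|B\|^2\le C_0\gamma,\quad\max_j|B_{jj}|+|\hat\sigma^2-1|\le C_0\eta,\quad\max_i\|\mathbf x_i\|^2\le C_0(M+\log n),\quad\|z\|^2\le4M.$$
The same matrix bound and Bernstein's inequality give $P(\mathcal G)\to1$ for a large enough $C_0$.

By (6), $s_l\asymp\gamma^{1-2^{-l}}$. Hence $s_{l+1}=o(s_l)$ and $\gamma\log(1/s_l)=o(s_l)$. If $\liminf\vartheta_l>0$, then $M\ge cn^{\alpha_l}$ and so $s_l\ge cn^{-\alpha_l}$, where $\alpha_l<1/2$. It follows that
$$\begin{aligned}&\eta=o(s_l)&&\text{if }\liminf\vartheta_l>0,\\&\zeta(a)=o(s_l)\ \text{ and }\ a=o(ns_l^2)&&\text{if }a\asymp\vartheta_l\to\infty.\end{aligned}\tag{9}$$

Let $b(\Theta)$ be $n^{1/2}$ times the least squares estimate for $\Theta$, padded with zeros. Put $u(\Theta)=m-Bb(\Theta)$. The normal equations give
$$b(\Theta)=\Pi_\Theta u(\Theta),\qquad m=(I+B\Pi_\Theta)u(\Theta).\tag{10}$$

**Lemma 1.** *Let $u=u(\Theta)$ and $v=(\Pi_{\Theta'}-\Pi_\Theta)u$. On $\mathcal G$, uniformly in $\Theta$ and $\Theta'$,*
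$$\mathrm{RSS}(\Theta')-\mathrm{RSS}(\Theta)=\sum_{j\in\Theta\setminus\Theta'}u_j^2-\sum_{j\in\Theta'\setminus\Theta}u_j^2+v'Bv+O(\gamma\|v\|^2).\tag{11}$$

**Proof.** The vectors supported on $\Theta'$ are $b(\Theta)+v+w$, with $w$ supported on $\Theta'$. Moving from $b(\Theta)$ to such a vector changes the sum of squares by
$$-2(v+w)'\Pi_{\Theta^c}u+(v+w)'(I+B)(v+w).$$
Since $w'\Pi_{\Theta^c}u=w'v$, this equals the first three terms on the right of (11), plus $2w'Bv+w'(I+B)w$. The minimum of the last expression over $w$ lies in $[-2\|Bv\|^2,0]$. ∎

Taking $\Theta'=\Theta\ominus\{j\}$ shows that on $\mathcal G$, uniformly in $j$ and $\Theta$,
$$T_j(\Theta)=|u_j(\Theta)|\{1+O(\eta)\}.\tag{12}$$
Both criteria also satisfy, on $\mathcal G$ and uniformly in $\Theta$,
$$\Delta(\Theta)=\{1+O(\gamma)\}\big[\mathrm{RSS}(\Theta)-\mathrm{RSS}(\hat\Gamma)+\{\lambda+O(\eta)\}(|\Theta|-|\hat\Gamma|)\big].\tag{13}$$
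This is immediate for FPE. For $S_p$, put $k=|\Theta|$ and $\hat k=|\hat\Gamma|$. Then
$$(n-k)(n-k-2)\{S_p(\Theta)-S_p(\hat\Gamma)\}=\mathrm{RSS}(\Theta)-\mathrm{RSS}(\hat\Gamma)+S_p(\hat\Gamma)(2n-2-k-\hat k)(k-\hat k),$$
and $nS_p(\hat\Gamma)=1+O(\eta)$ because $n^{-2}\mathrm{RSS}(\Omega)\le S_p(\hat\Gamma)\le S_p(\Omega)$.

Call a pair $(\Theta,u)$ *compatible* if
$$|u_j|\ge\tau-C_1\eta\ \text{ for }j\in\Theta,\qquad|u_j|\le\tau+C_1\eta\ \text{ for }j\notin\Theta.\tag{14}$$
Since $\Delta(\hat\Gamma\ominus\{j\})\ge0$ for every $j$, we can fix $C_1$ so that $(\hat\Gamma,u(\hat\Gamma))$ is compatible on $\mathcal G$.

### A change of measure

Consider quadruples $(\Theta^*,U,X,\hat\sigma)$. Setting $m=(I+B\Pi_{\Theta^*})U$ and $z=m-(I+B)\mu$ makes the event $\mathcal G$, the statistics (3) and all the passes into functions of the quadruple, with $u(\Theta^*)=U$ on $\mathcal G$. Under $P$, the quadruple is $(\hat\Gamma,u(\hat\Gamma),X,\hat\sigma)$.

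Define a second law $Q$ by taking the following three components independent:

- $X$ is distributed as in (A1).
- $(n-M)\hat\sigma^2$ is $\chi^2_{n-M}$.
- $(\Theta^*,U)$ has density proportional to $\prod_j\phi(u_j-\mu_j)$ on the compatible pairs, with respect to counting measure times Lebesgue measure.

The normalizing constant is a product of $M$ factors in $[1,1+C\eta]$. Under $Q$ the pairs $(U_j,1\{j\in\Theta^*\})$ are independent, and each $U_j$ has density at most 1. For $j\notin\Gamma$, this density is $\{1+O(\eta)\}\phi(u)$ outside the band $||u|-\tau|\le C_1\eta$.

**Lemma 2.** *For every event $\mathcal A$,*
$$P(\mathcal A\cap\mathcal G)\le e^{CM\eta}Q(\mathcal A\cap\mathcal G)^{1/2}.$$
*If $M\eta\to0$, then $\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|\to0$.*

**Proof.** Given a design of full rank, $z$ is $N(0,I+B)$ and is independent of $\hat\sigma$. Fix $\Theta$ and write $u=u(\Theta)$. By (10),
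$$z=g+Bd,\qquad\text{where }g=u-\mu,\quad d=g-\Pi_{\Theta^c}u.$$
On $\mathcal G$, compatibility gives $\|g\|\le2M^{1/2}+\|B\|(\|g\|+2\tau M^{1/2})$. Thus $\|g\|\le3M^{1/2}$ and $\|d\|\le CM^{1/2}$.

The map $u\mapsto z$ has Jacobian $\det(I+B_{\Theta\Theta})\le\exp(\mathrm{tr}\,B_{\Theta\Theta})$. Also $-\log\det(I+B)\le-\mathrm{tr}\,B+M\|B\|^2$. Since $(I+B)^{-1}-(I-B)$ is nonnegative definite,
$$z'(I+B)^{-1}z\ge\|g\|^2+2g'Bd-g'Bg-CM\gamma.$$
At such points the conditional density of $u(\Theta)$ is therefore at most $e^{Y+CM\gamma}\prod_j\phi(u_j-\mu_j)$, where
$$Y=\mathrm{tr}(BH),\qquad H=\Pi_\Theta-\tfrac12I+\tfrac12gg'-dg'.$$
Redefine $Y=0$ when $\|g\|>3M^{1/2}$. Summing over the possible values of $\hat\Gamma$ gives
$$P(\mathcal A\cap\mathcal G)\le e^{CM\eta}E_Q(e^Y1_{\mathcal A\cap\mathcal G}).$$

Under $Q$, given $(\Theta^*,U)$, $Y$ is the average of the $n$ i.i.d. centered variables $\mathbf x_i'H\mathbf x_i-\mathrm{tr}\,H$. Their sub-exponential norm is at most $CM$. As $M/n\to0$, this gives $E_Qe^{2Y}\le e^{CM\gamma}$. The Cauchy–Schwarz inequality proves the first claim.

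Jensen's inequality gives $E_Qe^Y\ge1$, so $E_Q(e^Y-1)^2\le e^{CM\gamma}-1$. If $M\eta\to0$, we obtain $P(\mathcal A)\le Q(\mathcal A)+o(1)$ uniformly in $\mathcal A$. Apply this also to the complement of $\mathcal A$. ∎

Call a sequence of events *negligible* if $-\log Q(\mathcal A\cap\mathcal G)/(1+M\eta)\to\infty$. Negligible events have $P$-probability tending to zero, by Lemma 2. Write $V\to_*v$ if $\{|V-v|>\delta\}$ is negligible for every $\delta>0$.

### Deleting a block of columns

We work under $Q$. For pass $l$, put
$$u_l=u(\Theta_{l-1}),\qquad v_l=(\Pi_{\Theta_{l-1}}-\Pi_{\Theta^*})U,\qquad f_l=b(\Theta_{l-1})-b(\Theta^*).$$
By (10),
$$u_l=U-Bf_l,\qquad f_l=v_l+\Pi_{\Theta_{l-1}}(u_l-U)=(I+\Pi_{\Theta_{l-1}}B)^{-1}v_l.\tag{15}$$
In particular, $\|f_l\|=\{1+o(1)\}\|v_l\|$ on $\mathcal G$.

For $J\subseteq\Omega$, define a reduced sequence by $\Theta_0^J=J^c$ and
$$v_l^J=(\Pi_{\Theta_{l-1}^J}-\Pi_{\Theta^*\setminus J})U,\qquad f_l^J=(I+\Pi_{\Theta^J_{l-1}}B)^{-1}v_l^J,$$
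$$u_l^J=U-Bf_l^J,\qquad\Theta_l^J=\{j\notin J:|u_{lj}^J|>\tau\}.$$
Set $f_l^J=0$ if the inverse does not exist. The vector $f_l^J$ vanishes on $J$, and depends only on the triples $(U_j,1\{j\in\Theta^*\},X_j)$ with $j\notin J$. Suppressing $l$ in the new symbols, we have for $j\in J$
$$u_{lj}^J=U_j+\xi_j^J,\qquad\xi_j^J=-X_j'h^J,\qquad h^J=n^{-1}Xf_l^J.$$
The vector $h^J$ is independent of $(U_j,X_j)_{j\in J}$. On $\mathcal G$, uniformly in $J$,
$$\|h^J\|=\{1+o(1)\}n^{-1/2}\|f_l^J\|,\qquad\|h^J\|_\infty\le o(1)\|h^J\|.\tag{16}$$

**Lemma 3.** *Let $a\le M$ be integers with $a\to\infty$ and $M\zeta(a)=o(a)$. On $\mathcal G$, outside a negligible event, the following hold for all $l\le r$ and all $J$ with $|J|\le a$:*
$$\|f_l-f_l^J\|\le Ca^{1/2},\qquad\max_{|D|\le a}\|\Pi_D(u_l-u_l^J)\|\le C_2\zeta(a)a^{1/2}.\tag{17}$$

**Proof.** Write $\zeta=\zeta(a)$ and $u_0=u_0^J=U$. Events of probability $O(e^{-a})$ are negligible, so we may assume (8).

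If $j\notin\Theta^*$, then $|U_j|\le2\tau$. If $j\notin\Theta_{l-1}$, then $|u_{l-1,j}|\le2\tau$. These two facts, (15) and induction on $l$ give
$$|v_{lj}|\le2\tau+|u_{l-1,j}-U_j|,\qquad\|u_l-U\|^2\le CM\gamma=o(a).\tag{18}$$
The same bounds hold for every reduced sequence.

Suppose that $J\cup(\Theta_{l-1}\ominus\Theta_{l-1}^J)$ has at most $3a$ elements whenever $|J|\le a$. This is true for $l=1$. We show that it implies (17), and then that it holds at the next pass.

1. *The bounds* (17). Subtracting the equations for $f_l$ and $f_l^J$ gives $f_l-f_l^J=(I+\Pi_{\Theta_{l-1}^J}B)^{-1}w$, where
$$w=v_l-v_l^J+(\Pi_{\Theta_{l-1}}-\Pi_{\Theta_{l-1}^J})(u_l-U).$$
The vector $w$ has at most $3a$ nonzero entries, so $\|w\|\le Ca^{1/2}$ by (18). This gives the first bound. Moreover, $\|u_l-u_l^J+Bw\|\le2\|B\|^2\|w\|$. Applying (8) to the union of $D$ and the support of $w$ gives the second.

2. *Few statistics are near the cutoff.* Choose $C_3\ge C_2$ so that, by (12), $T_j(\Theta_{l-1})$ and $|u_{lj}|$ lie on the same side of $\tau$ whenever $||u_{lj}|-\tau|>C_3\zeta$. Suppose that $||u_{lj}|-\tau|\le C_3\zeta$ for all $j$ in some set $J$ of size $a$. Then (17), applied to this $J$, gives
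$$\sum_{j\in J}(|U_j+\xi_j^J|-\tau)^2\le(C_2+C_3)^2\zeta^2a.$$
For a fixed $J$, given the $\xi_j^J$, this inequality confines $(U_j)_{j\in J}$ to $2^a$ balls of radius $C\zeta a^{1/2}$. Its probability is thus at most $(C\zeta)^a$. The union over $J$ has probability at most $(CM\zeta/a)^a\le e^{-a}$, and we exclude it.

By (17), fewer than $a$ indices have $|u_{lj}-u_{lj}^J|>C_2\zeta$. By the second step, fewer than $a$ have $||u_{lj}|-\tau|\le C_3\zeta$. Every other index outside $J$ is classified alike by $\Theta_l$ and $\Theta_l^J$. This completes the induction. ∎

### The statistics near the cutoff

For a pass $l$, a scale $s\to0$ with $\eta=o(s)$, and $R\ge1$, put
$$p_j=\frac{|U_j|-\tau}{s},\qquad q_j=\frac{T_j(\Theta_{l-1})-\tau}{s},\qquad W_R=\{j:|p_j|>R,\ |q_j-p_j|\ge|p_j|/2\}.$$
The $p_j$ are independent, with densities at most $2s$. By (B2), for every bounded interval $I$,
$$\sum_jQ(p_j\in I)=\{|I|+o(1)\}\rho Ms.\tag{19}$$
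Outside the band $|p_j|\le C_1\eta/s=o(1)$, we have $j\in\Theta^*$ if and only if $p_j>0$. By (12), on $\mathcal G$,
$$j\in W_R\quad\text{implies}\quad|u_{lj}-U_j|\ge s|p_j|/4.\tag{20}$$
Finally, let $L(D)=\sum_{j\in D}|U_j^2-\lambda|$, and
$$D_t^+=\{j\notin\Theta^*:q_j>t\},\qquad D_t^-=\{j\in\Theta^*:q_j\le t\}.$$

**Lemma 4.** *Let $l\le r$, and suppose that $\vartheta_k\to\infty$ for all $k<l$. Then*
$$\|f_l\|/(n^{1/2}s_l)\to_*1.\tag{21}$$
*If also $\vartheta_l\to\infty$, then with $s=s_l$ and for every real $t$,*
$$|D_t^\pm|/\vartheta_l\to_*E(Z-t)_\pm,\qquad L(D_t^\pm)/(\vartheta_ls_l)\to_*\tau E\{(Z-t)_\pm^2\}.\tag{22}$$

**Proof.** The sum $\|v_1\|^2=\sum_{j\notin\Theta^*}U_j^2$ has bounded independent terms and mean $\{\omega+o(1)\}M$. Hoeffding's inequality gives (21) for $l=1$. Next, (22) with $t=0$ implies (21) for $l+1$, because
$$\big|\,\|v_{l+1}\|^2-\lambda|D_0^+\cup D_0^-|\,\big|\le L(D_0^+\cup D_0^-),\qquad\lambda(2/\pi)^{1/2}\vartheta_l=ns_{l+1}^2.$$

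It remains to deduce (22) from (21) when $\vartheta=\vartheta_l\to\infty$. By (9), events of probability $O(e^{-c\vartheta})$ are negligible, and Lemma 3 applies to any $a\asymp\vartheta$.

1. *Indices close to the cutoff.* Let $A=\{j:|p_j|\le R\}$ and $a=\lceil3R\vartheta\rceil$. By (19) and Chernoff's bound, $\#\{j:p_j\in I\}/\vartheta\to_*|I|$ for every bounded interval $I$. By (9), (16), (17) and (21), the complement of
$$\{|A|\le a,\quad|\,\|h^A\|/s-1|\le\delta,\quad\|h^A\|_\infty\le\delta\|h^A\|\}\tag{23}$$
is negligible for every $\delta>0$.

   Condition on $U$, $\Theta^*$ and the columns outside $A$. These determine the event (23). For $j\in A$, put $\tilde q_j=(|U_j+\xi_j^A|-\tau)/s$. These variables are conditionally independent, and $\tilde q_j-p_j=\mathrm{sgn}(U_j)\xi_j^A/s$ unless $|\xi_j^A|>|U_j|$. On (23), the Berry–Esseen theorem shows that the conditional distribution function of $\tilde q_j-p_j$ is uniformly within $C\delta+o(1)$ of $\Phi$.

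   Apply Hoeffding's inequality on short subintervals of $I\subseteq[-R,R]$, and then let $\delta$ and their lengths decrease. This gives
$$\vartheta^{-1}\#\{j:p_j\in I,\ \tilde q_j>t\}\to_*\int_I\Phi(p-t)\,dp.\tag{24}$$
By (9) and (17), $|u_{lj}-u_{lj}^A|=o(s)$ for all but $o(\vartheta)$ indices of $A$. The limit in (24) is continuous in $t$. Hence, by (12), (24) also holds with $q_j$ in place of $\tilde q_j$.

2. *Indices far from the cutoff.* Fix $\delta>0$ and now let $a=\lceil\delta\vartheta\rceil$. We show that the event $\sum_{j\in W_R}p_j^2\ge a$ is negligible if $R$ is large. On this event there is a set $J\subseteq W_R$ with $|J|\le a$ and $\sum_Jp_j^2\ge a$. Outside a negligible event, (16), (17), (20) and (21) then give
$$\|h^J\|\le2s,\qquad\sum_Jp_j^2\le32\sum_J(\xi_j^J/s)^2+o(a).$$
Hence $\sum_Jp_j^2\le64\sum_J(\xi_j^J/s)^2$.

   Fix $J$, and condition on an $h^J$ of norm at most $2s$. The $\xi_j^J$ and $p_j$, $j\in J$, are then independent, and $E\exp\{128c_0(\xi_j^J/s)^2\}\le2$ for some constant $c_0>0$. The indicator of the requirements on $J$ is at most
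$$e^{-c_0a}\prod_{j\in J}\exp\{128c_0(\xi_j^J/s)^2-c_0p_j^2\}\,1(|p_j|>R).$$
Taking expectations and summing over all $J$ gives the bound
$$\exp\Big\{-c_0a+4Ms\int_{|p|>R}e^{-c_0p^2}dp\Big\}.$$
This is at most $e^{-c_0a/2}$ for large $R$.

If $R\ge2|t|$, every index of $D_t^\pm$ outside $A$ lies in $W_R$. Also $|U_j^2-\lambda|=s|p_j|(2\tau+sp_j)$. The two steps therefore show that the limits in (22) for $D_t^+$ are
$$\int_{-\infty}^0\Phi(p-t)\,dp=E(Z-t)_+,\qquad2\tau\int_{-\infty}^0|p|\,\Phi(p-t)\,dp=\tau E\{(Z-t)_+^2\}.$$
For $D_t^-$, integrate $\Phi(t-p)$ over $p>0$ in the same way. ∎

### Proof of Theorem 3

Write $s=s_r$, $\vartheta=\vartheta_r$ and $a=\lceil\vartheta\rceil$. For $c=1/(4e^2)$, the $Q$-probability that some $k$ indices all have $||U_j|-\tau|\le ck/M$ is at most $\binom Mk(4ck/M)^k\le e^{-k}$. Sum this over $k\ge\vartheta/2$. Outside a negligible event, taking $k=\lceil|D|/2\rceil$ gives
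$$L(D)\ge c'|D|^2/M\quad\text{whenever }|D|\ge\vartheta.\tag{25}$$

We now work under $P$, so that $\Theta^*=\hat\Gamma$. The event $\mathcal G$ and the bounds (8) and (25) hold with probability tending to one, and (22) holds in probability.

For any $\Theta$, put $D=\Theta\ominus\hat\Gamma$. Apply (11) at $\hat\Gamma$, noting that $\|v\|^2\le\lambda|D|+L(D)$. With (8), (13) and (14), this gives
$$\Delta(\Theta)=\{1+o(1)\}L(D)+O\big(|D|\,\zeta(\max\{|D|,a\})\big).$$
Since $\zeta(k)/k$ decreases, (9) shows that the last term is $o(\max\{|D|,a\}^2/M)$. By (25), uniformly in $\Theta$,
$$\Delta(\Theta)=\{1+o(1)\}\{L(\Theta\setminus\hat\Gamma)+L(\hat\Gamma\setminus\Theta)\}+o(\vartheta s).\tag{26}$$

The sets $\Theta(t)=\{j:q_j>t\}$ are initial segments of the $r$th ordering. By (22) and (26),
$$\Delta(\Theta(t))/(\vartheta s)\to_P\tau E(Z-t)^2=\tau(1+t^2).$$
Along the initial segments, $L(\Theta\setminus\hat\Gamma)$ increases and $L(\hat\Gamma\setminus\Theta)$ decreases. Their limits in (22) are continuous in $t$, and tend to infinity as $t\to-\infty$ and $t\to\infty$, respectively.

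Comparison with a fine finite grid of values of $t$ now shows that $\Delta(\hat\Gamma_r)/(\vartheta s)\to_P\tau$. It also shows that, for each $\delta>0$, $\Theta(\delta)\subseteq\hat\Gamma_r\subseteq\Theta(-\delta)$ with probability tending to one. The first part of (22) then gives $|\hat\Gamma_r\ominus\hat\Gamma|/\vartheta\to_PE|Z|$. ∎

### Proof of Theorems 1 and 2

Theorem 1 is the case $r=1$ of Theorem 2. By passing to subsequences, we may assume that $\vartheta_1,\ldots,\vartheta_r$ converge in $[0,\infty]$. Theorem 3 settles the case $\vartheta_r\to\infty$.

Otherwise $M=O(n^{\alpha_r})$, so $M\eta\to0$. Now $\hat\Gamma_r=\hat\Gamma$ exactly when $\hat\Gamma$ is an initial segment of the $r$th ordering. By Lemma 2, it suffices to find the limiting $Q$-probability that $\Theta^*$ is such a segment. That lemma also gives $Q(\mathcal G)\to1$. We apply Lemma 3 with $a=\min(M,\lceil\log n\rceil)$, for which
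$$\zeta(a)a^{1/2}=o(1/M),\qquad a=o(n/M^2).\tag{27}$$

We need one more bound. Let $s\asymp1/M$, and suppose that $Q(\|f_l\|\le2n^{1/2}s)\to1$. Use (16), (17), (20) and (27) with $J=\{j\}$. With probability tending to one, every $j\in W_R$ satisfies
$$\|h^{\{j\}}\|\le3s,\qquad|\xi_j^{\{j\}}|\ge s|p_j|/5.$$
Given $p_j$, Chebyshev's inequality bounds the probability of these two inequalities by $225/p_j^2$. Integrating over $|p_j|>R$ and summing over $j$ gives
$$Q(W_R\ne\emptyset)\le CMs/R+o(1).\tag{28}$$

1. *The case $\vartheta_r\to t\in(0,\infty)$.* Here $\vartheta_k\to\infty$ for $k<r$, so (21) holds for $l=r$. Take $s=s_r$. By (19), the points $p_j$ in $[-R,R]$ converge to a Poisson process of rate $t$. In particular, $\Theta^*=\{j:p_j>0\}$ with probability tending to one.

   Let $A=\{j:|p_j|\le R\}$. The event (23) has probability tending to one for every $\delta>0$. As in the proof of Lemma 4, the variables $\tilde q_j-p_j$, $j\in A$, are conditionally independent and asymptotically standard normal. By (12), (17) and (27), $\max_{j\in A}|q_j-\tilde q_j|\to0$ in probability. Thus, on the strip $|p|\le R$, the points $(p_j,q_j)$ converge to a Poisson process with intensity $t\,\phi(q-p)\,dp\,dq$.

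   By (28), except with probability $C/R+o(1)$, every $j\notin A$ has $|q_j|>R/2$ and $q_jp_j>0$. Letting $R\to\infty$, we find that
$$\Big(\min_{j\in\Theta^*}q_j,\ \max_{j\notin\Theta^*}q_j\Big)$$
converges in distribution to $(V_+,V_-)$. Here $V_+$ is the least point of a Poisson process with intensity $t\Phi(q)\,dq$, and $V_-$ is the greatest point of an independent Poisson process with intensity $t\Phi(-q)\,dq$. Hence
$$\Pr(V_+>x)=e^{-tE(Z+x)_+},\qquad\Pr(V_-<x)=e^{-tE(Z+x)_-}.$$
Ties have probability zero, so the required limit is
$$\Pr(V_-<V_+)=\int_{-\infty}^\infty t\,\Phi(x)\,e^{-tE|Z+x|}\,dx=\Psi(t).$$
The last equality holds because $E|Z+x|$ is even in $x$ and $\Phi(x)+\Phi(-x)=1$. Likewise, $Q(\Theta_r=\Theta^*)\to\Pr(V_-<0<V_+)=e^{-tE|Z|}$, as stated in Section 2.2.

2. *The case $\vartheta_r\to0$.* We first find an $l\le r$ with $\|f_l\|=o_Q(n^{1/2}/M)$. Let $k$ be the first index for which $\vartheta_k$ has a finite limit. Then (21) holds at pass $k$. If the limit is zero, take $l=k$. Otherwise $k<r$. In that case (28), with $s=s_k$, shows that
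$$\Theta_k\ominus\Theta^*\subseteq\{j:|p_j|\le R\}$$
except with probability $C/R+o(1)$. By (19), $\|v_{k+1}\|=O_Q(1)$, and we take $l=k+1$.

   Now apply (19) and (28) at pass $l$, with $R=1$ and $s=\delta/M$. Except with probability $C\delta+o(1)$, no index has $|p_j|\le1$ and $W_1$ is empty. In that case $\Theta_l=\Theta^*$. Since $\delta>0$ is arbitrary, $Q(\Theta_l=\Theta^*)\to1$.

   On this event $f_{l+1}=0$, so the argument can be repeated up to pass $r$. Hence $Q(\Theta_r=\Theta^*)\to1$. As $\Theta_r$ is an initial segment of the $r$th ordering, the required limit is $1=\Psi(0)$. ∎
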